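\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,natbib}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\def\R{\mathbb R}\def\E{\mathbb E}\def\F{\mathcal F}\def\G{\mathcal G}
\def\W{\mathcal W}\def\I{\mathcal I}
\def\Ea{\mathcal E_\alpha}\def\Eg{\mathcal E_\gamma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Full-sample inference after discretizing\\ two-way unobserved heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beyhum and Mugnier estimate the slope of a linear panel model with nonseparable two-way heterogeneity by clustering units and dates on sample averages. They recommend a full-sample estimator, but their limit theorem concerns a cross-fitted variant and independent errors. This paper proves asymptotic normality of the full-sample estimator for any clustering algorithm run on the averages, provided that the product of the two discretization errors is small. The errors may be serially and cross-sectionally dependent, and the numbers of k-means clusters may be data-driven. The result needs a condition on heteroskedasticity, without which the recommended estimator can fail to be $\sqrt{NT}$-consistent. Adding noise to the averages removes the need for that condition.
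\end{abstract}

\section{Introduction}

Clustering is a convenient way to control for unobserved heterogeneity in panel data, even when the heterogeneity is continuous \citep{BLM,FW}. Inference is harder, because the clusters are computed from the same errors that enter the subsequent regression. \citet{BM}, henceforth BM, study this problem in the model
\begin{equation}\label{eq:model}
\left\{\begin{array}{l}
y_{it}=x_{it}^\top\beta+f(\alpha_i,\gamma_t)+v_{it},\\
x_{itk}=h_k(\alpha_i,\gamma_t)+u_{itk},\quad k=1,\dots,K,
\end{array}\right.
\end{equation}
for units $i\le N$ and dates $t\le T$. The fixed effects $\alpha_i\in\R^{K_\alpha}$ and $\gamma_t\in\R^{K_\gamma}$ are unobserved, the functions $f$ and $h_k$ are unknown, and the target is $\beta\in\R^K$. All limits are taken as $N,T\to\infty$ with fixed $K$, $K_\alpha$ and $K_\gamma$.

BM's estimator $\widehat\beta$ applies k-means to the unit and date averages of the data, and then runs a two-way grouped fixed effects regression. Their Theorem~1 shows that a cross-fitted variant $\widehat\beta^{\rm CF}$ is $\sqrt{NT}$-consistent and asymptotically normal. It assumes independent errors, and it requires both the unit and the date discretization errors to be $o_P((NT)^{-1/4})$. BM regard cross-fitting as a device for the proof and recommend $\widehat\beta$, whose limiting distribution they leave open.

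This paper derives that distribution. Theorem~\ref{th.main} shows that $\widehat\beta$ is asymptotically equivalent to the infeasible regression that knows the heterogeneity. The clustering algorithm can be any measurable function of the averages, so the local optima computed in practice are allowed. The errors can be non-Gaussian linear processes with serial and cross-sectional dependence. The theory also covers the data-driven numbers of clusters and the clustered standard errors that BM use.

The result needs the long-run covariances of the errors to vary smoothly with the fixed effects. Some such condition is unavoidable. Theorem~\ref{th.exp} gives the bias that remains without it. Theorem~\ref{th.fail} exhibits a design that satisfies BM's assumptions, with independent Gaussian errors, in which their recommended estimator is not $\sqrt{NT}$-consistent. There is a remedy that does not split the sample: if Gaussian noise is added to the averages before clustering, the smoothness condition can be dropped.

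The rate conditions are also weaker, because only the product of the two discretization errors must be $o_P((NT)^{-1/2})$. For $N\asymp T$, this replaces BM's restriction $\max(K_\alpha,K_\gamma)\le3$ by $1/K_\alpha+1/K_\gamma>1/2$. For scalar fixed effects and $N=T^\kappa\ge T$, it replaces $\kappa<3$ by $\kappa<5$. The full-sample results do ask more of the marginal error distributions than BM do, notably more than four moments. Theorem~\ref{th.cf} gives the same improvement in rates for $\widehat\beta^{\rm CF}$ under BM's own error assumptions.

The closest subsequent work is \citet{FK}, who use sample splitting to extend BM's theorem to general first steps and dependent errors. Their general full-sample theorem assumes the form of the overfitting terms, for which they anticipate biases of order $1/N+1/T$. They point out that their smoothness-based analysis of these terms may not cover k-means. \citet{CF} prove asymptotic normality for another cross-fitted estimator. Both papers build spectral proxies for the fixed effects, so their identifying conditions differ from those used here. In double machine learning \citep{DML}, cross-fitting has been avoided through stability of the learner \citep{CSA} or bounds on its complexity \citep{CC}. Neither is required below.

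The main tool is Lemma~\ref{lm.key}. It shows that the errors keep nearly Gaussian second moments after conditioning on all $N+T$ averages. \citet{HL}, \citet{Leeb} and \citet{SL} obtain results of this kind for most low-dimensional projections. Here the projection is prescribed and its dimension grows polynomially. The proof combines the Gaussian identity of \citet{Stein} with the splitting technique of \citet{Num}, used for smoothing as in \citet{BC}. The idea of adding noise to limit selection effects comes from selective inference \citep{TT}.

Section~\ref{sec:est} defines the estimators, Section~\ref{sec:th} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Two-step estimation and overfitting}\label{sec:est}

Arrays are identified with the vectors that stack their entries, and $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The sigma-algebra generated by all the fixed effects is $\F$. The symbols $f$ and $h$ also denote the arrays with entries $f(\alpha_i,\gamma_t)$ and $(h_k(\alpha_i,\gamma_t))_{k\le K}$.

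\subsection{Two-step estimation}

Let $z_{it}:=(x_{it}^\top,y_{it})^\top$, with unit averages $\bar z_{i\cdot}$ and date averages $\bar z_{\cdot t}$.

\paragraph{Step 1 (Two-way clustering).} The inputs are
\[
a_i:=\bar z_{i\cdot}+\frac{\tau_\alpha}{\sqrt T}\,\zeta_i^\alpha,\qquad
b_t:=\bar z_{\cdot t}+\frac{\tau_\gamma}{\sqrt N}\,\zeta_t^\gamma,
\]
where the $\zeta$'s are i.i.d.\ $\mathcal N(0,I_{K+1})$ and independent of everything else. The \emph{baseline version}, which is BM's, has $\tau_\alpha=\tau_\gamma=0$. The \emph{perturbed version} has deterministic $\tau_\alpha,\tau_\gamma\ge1$.

An algorithm uses these inputs to partition the units into $G$ clusters and the dates into $C$ clusters. Let $P_\alpha$ and $P_\gamma$ be the orthogonal projections that average within unit and date clusters. The leading example is k-means, which minimizes $N^{-1}\|(I-P_\alpha)a\|^2$ and $T^{-1}\|(I-P_\gamma)b\|^2$. Denote the minima by $Q_g(G)$ and $Q_c(C)$. \emph{Exact} k-means refers to global minimizers, with ties broken by a fixed rule.

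\paragraph{Step 2 (Two-way grouped fixed effects).} For an $N\times T$ array $w$, let $\W w:=(I-P_\alpha)w(I-P_\gamma)$. For vector-valued arrays, $\W$ acts on each coordinate. With $\widehat u:=\W x$ and $\widehat e:=\W y$,
\[
\widehat\beta:=\widehat\Sigma^{-1}\frac1{NT}\sum_{i,t}\widehat u_{it}\widehat e_{it},\qquad
\widehat\Sigma:=\frac1{NT}\sum_{i,t}\widehat u_{it}\widehat u_{it}^\top .
\]

\paragraph{Choice of the number of clusters.} The rule of \citet{BLM}, adopted by BM, is $\widehat G:=\min\{G:Q_g(G)\le\widehat V_g\}$ and $\widehat C:=\min\{C:Q_c(C)\le\widehat V_c\}$, where
\[
\widehat V_g:=\frac1{NT^2}\sum_{i,t}\|z_{it}-\bar z_{i\cdot}\|^2,\qquad
\widehat V_c:=\frac1{N^2T}\sum_{i,t}\|z_{it}-\bar z_{\cdot t}\|^2 .
\]

\paragraph{Standard errors.} For a deterministic partition $\mathcal B$ of the cells $(i,t)$ into blocks, let
\[
\widehat\Omega:=\frac1{NT}\sum_{\I\in\mathcal B}\widehat s_\I\widehat s_\I^\top,\qquad
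\widehat s_\I:=\sum_{(i,t)\in\I}\widehat u_{it}(\widehat e_{it}-\widehat u_{it}^\top\widehat\beta).
\]
BM take one block per unit, with a degrees-of-freedom factor that tends to one under the assumptions below.

\subsection{What the averages reveal about the errors}\label{sec:reveal}

In the baseline version, the clusters depend on $u$ only through $D_0^\top u$, where the columns of $D_0$ form an orthonormal basis of the additive arrays $(\lambda_i+\nu_t)_{i,t}$. With $\Gamma_u:=\Var(u|\F)$, the best linear predictor of $u$ from this information is
\begin{equation}\label{eq:mu}
\mu^u:=\Gamma_uD_0(D_0^\top\Gamma_uD_0)^{-1}D_0^\top u .
\end{equation}
Define $\mu^v$ in the same way. The proofs show that $u-\mu^u$ and $v-\mu^v$ can be treated as if they were independent of the clusters. The predictors act as additional heterogeneity, and what Step~2 fails to remove is
\begin{equation}\label{eq:d}
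d^u:=\W(h+\mu^u),\qquad d^v:=\W(f+\mu^v),\qquad
\rho:=\frac{\|d^u\|^2+\|d^v\|^2}{\sqrt{NT}} .
\end{equation}
For i.i.d.\ errors, $\mu^u$ is additive and $\W\mu^u=0$. For independent scalar errors with variances $\sigma_{it}^2$, it has the form $\sigma_{it}^2(\lambda_i+\nu_t)$, which $\W$ need not remove.

\section{Asymptotic theory}\label{sec:th}

\subsection{Assumptions}

Throughout, $M\ge2$ is a constant.

\begin{Assumption}[Heterogeneity]\label{as.het}
On the product of the supports of the fixed effects, each $\phi\in\{f,h_1,\dots,h_K\}$ satisfies $|\phi|\le M$ and
\[
|\phi(\alpha,\gamma)-\phi(\alpha',\gamma)-\phi(\alpha,\gamma')+\phi(\alpha',\gamma')|\le M\|\alpha-\alpha'\|\,\|\gamma-\gamma'\|.
\]
\end{Assumption}

\begin{Assumption}[Injectivity]\label{as.inj}
There are $M$-Lipschitz maps $\varphi^\alpha,\varphi^\gamma$ with $M$-Lipschitz inverses, and sequences $r_\alpha,r_\gamma\ge1$, such that
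\[
\frac1N\sum_i\|a_i-\varphi^\alpha(\alpha_i)\|^2=O_P\Big(\frac{r_\alpha}T\Big),\qquad
\frac1T\sum_t\|b_t-\varphi^\gamma(\gamma_t)\|^2=O_P\Big(\frac{r_\gamma}N\Big).
\]
\end{Assumption}

Assumption~\ref{as.het} follows from BM's first assumption, whose bound on second derivatives is understood to hold on a product of convex sets, as their Taylor expansions require. Assumption~\ref{as.inj} is their second assumption with averages in place of maxima. The perturbation adds $\tau_\alpha^2$ to $r_\alpha$ and $\tau_\gamma^2$ to $r_\gamma$.

\begin{Assumption}[Dependence, moments, and non-collinearity]\label{as.err}~
\begin{enumerate}[(i)]
\item $u=L_u\varepsilon^u$ and $v=L_v\varepsilon^v$. Each $L\in\{L_u,L_v\}$ is $\F$-measurable and has at most $MNT$ columns, each of $\ell^1$-norm at most $M$. The eigenvalues of $LL^\top$ lie in $[1/M,M]$.
\item The vectors $\varepsilon^u$ and $\varepsilon^v$ each consist of subvectors of dimension at most $M$, called innovations. Given $\F$, all innovations are independent, with mean zero, identity covariance, and $m$-th absolute moment at most $M$, for some $m\in(4,8]$. If $m>6$, their third-order moments vanish.
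\item For positive definite $\Sigma_U$ and $\Omega$,
\[
\frac1{NT}\sum_{i,t}u_{it}u_{it}^\top\overset p\to\Sigma_U,\qquad
\frac1{NT}\Var\Big(\sum_{i,t}u_{it}v_{it}\Big|\F\Big)\overset p\to\Omega .
\]
\item In the baseline version only, the law of each innovation given $\F$ dominates $1/M$ times Lebesgue measure on some cube of side $2/M$.
\end{enumerate}
\end{Assumption}

Independent heteroskedastic errors correspond to block-diagonal $L_u$ and $L_v$. Other choices give serial and spatial dependence. As in BM, $u$ and $v$ are independent given $\F$. Part (iv) requires neither a smooth density nor full support. The perturbed version also allows discrete errors.

\begin{Assumption}[Asymptotics]\label{as.rates}~
\begin{enumerate}[(i)]
\item $\max(N,T)\log^{m-2}(NT)=o(\min(N,T)^{m-3})$.
\item $G\le\bar G$ and $C\le\bar C$ for deterministic $\bar G=o(N)$ and $\bar C=o(T)$.
\end{enumerate}
\end{Assumption}

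When $N\asymp T$, part (i) holds for every $m>4$. For $m=6$, it is BM's cubic condition with their logarithmic $r_\alpha$ and $r_\gamma$. For $m=8$, the cube becomes a fifth power.

Call a pair of partitions \emph{average-based} if it satisfies Assumption~\ref{as.rates}(ii) and is a measurable function of $(a_i)_i$, $(b_t)_t$, the fixed effects, and an independent random seed.

\begin{Assumption}[Clustering rule]\label{as.rule}
For every $\epsilon>0$, there is a fixed finite number of sequences of average-based pairs such that, for large $N$ and $T$, the pair used in Step~2 is one of them with probability at least $1-\epsilon$.
\end{Assumption}

Every algorithm that uses only the inputs of Step~1 and random starting values satisfies this with one candidate. Several candidates are allowed because $\widehat V_g$ and $\widehat V_c$ are not functions of the averages.

The discretization errors are $\Ea:=N^{-1}\|(I-P_\alpha)\alpha\|^2$ and $\Eg:=T^{-1}\|(I-P_\gamma)\gamma\|^2$.

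\begin{Assumption}[Approximation error]\label{as.approx}
$\sqrt{NT}\,(\Ea+1/T)(\Eg+1/N)=o_P(1)$.
\end{Assumption}

Injectivity is used only to verify Assumption~\ref{as.approx}. The last assumption concerns the baseline version. For an array $w$, let $w_{i\cdot}$ and $w_{\cdot t}$ collect the entries of unit $i$ and of date $t$.

\begin{Assumption}[Long-run covariances]\label{as.cov}
For $w\in\{u,v\}$, let $R_i^\alpha:=\Cov(w_{i\cdot},\sum_jw_{j\cdot}|\F)$ and $R_t^\gamma:=\Cov(w_{\cdot t},\sum_sw_{\cdot s}|\F)$. There are $\F$-measurable matrix-valued maps $\mathcal R^\alpha$ and $\mathcal R^\gamma$, $M$-Lipschitz in operator norm, such that
\[
\frac1N\sum_i\|R_i^\alpha-\mathcal R^\alpha(\alpha_i)\|_{\rm op}^2=o_P\Big(\sqrt{\tfrac NT}\Big),\qquad
\frac1T\sum_t\|R_t^\gamma-\mathcal R^\gamma(\gamma_t)\|_{\rm op}^2=o_P\Big(\sqrt{\tfrac TN}\Big).
\]
\end{Assumption}

Both left-hand sides vanish for independent errors whose variance is a Lipschitz function of $(\alpha_i,\gamma_t)$. For independent units with a common stationary AR(1) law, as in BM's simulations, the first vanishes and the second is $O(1/T)$. The assumption then holds if $N=o(T^3)$.

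\subsection{Asymptotic results}

Let $B_\alpha(G)$ and $B_\gamma(C)$ be the smallest values of $\Ea$ and $\Eg$ over partitions with $G$ and $C$ clusters.

\begin{Lemma}\label{lm.approx} The following hold for arbitrary partitions.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as.het}, $\|\W\phi\|^2\le4M^2NT\,\Ea\Eg$ for $\phi\in\{f,h_1,\dots,h_K\}$.
\item Under Assumption~\ref{as.inj}, $\Ea=O_P(r_\alpha/T+N^{-1}\|(I-P_\alpha)a\|^2)$ and $Q_g(G)=O_P(r_\alpha/T+B_\alpha(G))$. The analogous bounds hold for dates.
\end{enumerate}
\end{Lemma}

Part (ii) is essentially Lemma~1 of \citet{BLM}. Part (i) keeps the double-differencing argument of \citet{FW} in product form.\footnote{The proof of BM's corresponding bound, their Lemma~7, ends by bounding a mean of squares by the square of a mean, which reverses Jensen's inequality. Lemma~\ref{lm.approx} implies the bound they state.} The main result follows.

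\begin{Theorem}\label{th.main}
Let Assumptions~\ref{as.het} and \ref{as.err}--\ref{as.approx} hold. Consider either
\begin{enumerate}[(a)]
\item the baseline version, under Assumption~\ref{as.cov}; or
\item the perturbed version, with $N/\tau_\alpha^2+T/\tau_\gamma^2=o(\sqrt{NT})$.
\end{enumerate}
Then
\[
\sqrt{NT}(\widehat\beta-\beta)=\Sigma_U^{-1}\frac1{\sqrt{NT}}\sum_{i,t}u_{it}v_{it}+o_P(1)\ \overset d\to\ \mathcal N(0,\Sigma_U^{-1}\Omega\Sigma_U^{-1}).
\]
If, in addition, the errors are independent across the blocks of $\mathcal B$ given $\F$, and $\max_{\I\in\mathcal B}|\I|=o(NT)$, then $\widehat\Sigma^{-1}\widehat\Omega\widehat\Sigma^{-1}\overset p\to\Sigma_U^{-1}\Omega\Sigma_U^{-1}$.
\end{Theorem}

In (b), one can take $\tau_\alpha^2=1+\sqrt{N/T}\log(NT)$ and $\tau_\gamma^2=1+\sqrt{T/N}\log(NT)$. When $N\asymp T$, this adds only a logarithm to $r_\alpha$ and $r_\gamma$. The next result describes the baseline version without Assumptions~\ref{as.approx} and \ref{as.cov}.

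\begin{Theorem}\label{th.exp}
Let Assumptions~\ref{as.het} and \ref{as.err}--\ref{as.rule} hold, and let $\Ea\Eg=o_P(1)$. Then the baseline version satisfies
\[
\sqrt{NT}(\widehat\beta-\beta)=\Sigma_U^{-1}\frac1{\sqrt{NT}}\sum_{i,t}\big(u_{it}v_{it}+d^u_{it}d^v_{it}\big)+o_P(1+\rho).
\]
In particular, $\widehat\beta-\beta=O_P(1/N+1/T+\Ea\Eg)$.
\end{Theorem}

This shows that the condition on the product cannot be weakened. Take $K=1$, i.i.d.\ errors, and $f(\alpha,\gamma)=h_1(\alpha,\gamma)=\alpha\gamma$ with bounded scalar effects. Then $\sum d^u_{it}d^v_{it}=NT\Ea\Eg$ and $\rho=2\sqrt{NT}\Ea\Eg$. The expansion in Theorem~\ref{th.main} therefore holds if and only if $\sqrt{NT}\Ea\Eg=o_P(1)$.

\subsection{Theory for k-means and the data-driven number of clusters}

For concreteness, set
\begin{equation}\label{eq:caps}
\bar G:=\big\lfloor\min(N,\sqrt{NT})/\log N\big\rfloor,\qquad
\bar C:=\big\lfloor\min(T,\sqrt{NT})/\log T\big\rfloor .
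\end{equation}
The \emph{capped rule} uses $\min(\widehat G,\bar G)$ and $\min(\widehat C,\bar C)$ clusters.

\begin{Lemma}\label{lm.dd} Let Assumptions~\ref{as.het} and \ref{as.err} hold.
\begin{enumerate}[(i)]
\item Exact k-means with the capped rule satisfies Assumption~\ref{as.rule}. Moreover, $\widehat V_g=O_P(1/T)$ and $\widehat V_c=O_P(1/N)$.
\item In the baseline version, if the fixed effects are bounded and $f,h_1,\dots,h_K$ are Lipschitz, then $\widehat G=O_P(T^{K_\alpha/2})$ and $\widehat C=O_P(N^{K_\gamma/2})$.
\end{enumerate}
\end{Lemma}

In the setting of (ii), with scalar effects and $\max(N,T)\log^2(NT)=o(\min(N,T)^2)$, the caps bind with vanishing probability. The results then apply to BM's uncapped rule.

\begin{Corollary}\label{cor}
Let Assumptions~\ref{as.het}--\ref{as.err} hold. Use exact k-means, either with $(G,C)=(\bar G,\bar C)$ or with the capped rule. Then Assumptions~\ref{as.rule} and \ref{as.approx} hold if
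\begin{equation}\label{eq:prod}
\sqrt{NT}\Big(\frac{r_\alpha}T+B_\alpha(\bar G)\Big)\Big(\frac{r_\gamma}N+B_\gamma(\bar C)\Big)=o_P(1).
\end{equation}
\end{Corollary}

BM require each of the two parentheses to be $o_P((NT)^{-1/4})$. To compare, let the fixed effects be bounded, so that a grid gives $B_\alpha(G)=O(G^{-2/K_\alpha})$ and $B_\gamma(C)=O(C^{-2/K_\gamma})$. Let $r_\alpha$ and $r_\gamma$ be at most logarithmic. For $N\asymp T$, condition \eqref{eq:prod} holds if $1/K_\alpha+1/K_\gamma>1/2$. It thus places no limit on $K_\alpha$ when $K_\gamma\le2$. For scalar effects and $N=T^\kappa$, it holds if $1/5<\kappa<5$, compared with $1/3<\kappa<3$ in BM.

\subsection{On the use of cross-fitting}

Consider the following design. Let $K=1$ and $\beta=3$, and let $N$ and $T$ be even with $T\le N\le T^{3/2}$. The fixed effects are independent and uniform on $[0,1]$, and
\[
h_1(\alpha,\gamma)=\alpha+\gamma,\qquad f=-3h_1 .
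\]
Let $\chi_i$ equal $1$ if $\alpha_i$ exceeds the sample median of the unit effects, and $-1$ otherwise. Given $\F$, all the $u_{it}$ and $v_{it}$ are independent and normal, with mean zero and variance $1+\frac12\chi_i(-1)^t$.

This design satisfies BM's assumptions, with logarithmic $r_\alpha,r_\gamma$ and, for instance, the numbers of clusters in \eqref{eq:caps}. The additive two-way model is even correctly specified.

\begin{Theorem}\label{th.fail}
In this design, the baseline estimator with exact k-means and $(G,C)=(\widehat G,\widehat C)$ satisfies
\[
\widehat\beta-\beta=\frac1{NT}\sum_{i,t}u_{it}v_{it}-\frac{\kappa_{NT}}T,\qquad \Pr(\kappa_{NT}\ge1/250)\to1 .
\]
Hence $\sqrt{NT}(\widehat\beta-\beta)$ has no centered normal limit. It tends to $-\infty$ in probability if $N/T\to\infty$.
\end{Theorem}

The constant is not optimized. Assumption~\ref{as.cov} fails here because the variances change over time in a way that $\gamma_t$ does not record. The perturbed version remains valid by Theorem~\ref{th.main}(b) and Corollary~\ref{cor}.

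The product condition also improves BM's theorem for their own estimator $\widehat\beta^{\rm CF}$. That estimator halves the units and the dates, which gives four folds. In fold $d$, it forms $G_d$ unit clusters from the same units at the other dates, and $C_d$ date clusters from the other units at the same dates. It applies the transformation of Step~2 within each fold and runs a pooled regression. Let $\Ea^d$ and $\Eg^d$ be the discretization errors in fold $d$.

\begin{Theorem}\label{th.cf}
Let Assumptions~\ref{as.het} and \ref{as.err}(iii) hold. Suppose that, given $\F$, all the $u_{it}$ and $v_{it}$ are independent, with mean zero and uniformly bounded moments of order $2+\delta$ for some $\delta>0$. If $G_d=o(N)$, $C_d=o(T)$ and $\sqrt{NT}\Ea^d\Eg^d=o_P(1)$ for each $d$, then
\[
\sqrt{NT}(\widehat\beta^{\rm CF}-\beta)\overset d\to\mathcal N(0,\Sigma_U^{-1}\Omega\Sigma_U^{-1}).
\]
\end{Theorem}

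For k-means, Lemma~\ref{lm.approx}(ii) shows that the product condition follows from injectivity and \eqref{eq:prod} in each fold. Theorem~\ref{th.cf} therefore contains BM's Theorem~1.

\section{Conclusion}\label{sec:conc}

Clustering on unit and date averages affects the slope estimator, to first order, only through the approximation error and the linear predictions of the errors from those averages. The grouped fixed effects absorb these predictions when the long-run covariances vary smoothly with the fixed effects, and full-sample inference is then valid. Otherwise a bias of order $1/N+1/T$ can arise, which perturbing the averages removes. Clustering on nonlinear moments and predetermined regressors are not covered by the present argument.

\appendix
\begin{center}\Huge\bf Appendix\end{center}

\section{Proof of Lemma~\ref{lm.approx}}

Write $\avg_{j\sim i}$ for the average over the cluster of $i$. For any vectors $w_1,\dots,w_N$,
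\begin{equation}\label{eq:pair}
\sum_i\avg_{j\sim i}\|w_i-w_j\|^2=2\|(I-P_\alpha)w\|^2 .
\end{equation}

(i) The entry $(\W\phi)_{it}$ is the average of $\phi_{it}-\phi_{jt}-\phi_{is}+\phi_{js}$ over $j\sim i$ and $s\sim t$. By Jensen's inequality and Assumption~\ref{as.het},
\[
(\W\phi)_{it}^2\le M^2\avg_{j\sim i}\|\alpha_i-\alpha_j\|^2\ \avg_{s\sim t}\|\gamma_t-\gamma_s\|^2 .
\]
Sum over $(i,t)$ and apply \eqref{eq:pair} in each dimension.

(ii) Let $\varphi:=(\varphi^\alpha(\alpha_i))_i$. For every partition, \eqref{eq:pair} shows that $\|(I-P_\alpha)\varphi\|$ and $\|(I-P_\alpha)\alpha\|$ are within a factor $M$ of each other. Also, $\|(I-P_\alpha)a\|$ and $\|(I-P_\alpha)\varphi\|$ differ by at most $\|a-\varphi\|$. Apply these facts to the given partition for the first claim, and to one attaining $B_\alpha(G)$ for the second.

\section{On Theorems~\ref{th.main} and \ref{th.exp}}

Section~\ref{sub.not} sets up notation common to the two versions. Section~\ref{sub.main} deduces the theorems from the auxiliary lemmas of Section~\ref{sub.aux}. These rest on the technical lemmas of Section~\ref{sub.tech}.

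\subsection{Notation}\label{sub.not}

The symbol $\lesssim$ hides constants that do not depend on the sample size or on the values of the fixed effects. Let $\Pi:=I-\W$. On scalar arrays, it is an orthogonal projection of rank at most $\bar GT+N\bar C=o(NT)$. For a random vector $X$ and a sigma-algebra $\mathcal H$, put $[X]_{\mathcal H}:=\|\E[XX^\top|\mathcal H]\|_F$. For a vector $\varepsilon$ of independent centered innovations with bounded dimensions and fourth moments, and deterministic $w$ and $A$, expanding the moments gives
\begin{equation}\label{eq:mom}
\E(w^\top\varepsilon)^4\lesssim\|w\|^4,\qquad \Var(\varepsilon^\top A\varepsilon)\lesssim\|A\|_F^2 .
\end{equation}

Define $D$ by $D^\top w:=((\sqrt T\bar w_{i\cdot})_i,(\sqrt N\bar w_{\cdot t})_t)$. Then $DD^\top$ is the sum of the projections on unit means and on date means, so
\begin{equation}\label{eq:D}
D_0D_0^\top\preceq DD^\top\preceq2I,\qquad \|D^\top w\|^2\le(1/N+1/T)\|w\|_1^2 .
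\end{equation}
In the baseline version, let $S_u:=D^\top u$.

In the perturbed version, let $A_\beta$ be the matrix of the map $(u,v)\mapsto(u,\beta^\top u+v)$ on $\R^{K+1}$, and let $c_\beta:=1/\|A_\beta\|_{\rm op}$. On an enlarged probability space, write each perturbation as $c_\beta A_\beta(\zeta^{u\top},\zeta^v)^\top+\zeta^0$. Here $\zeta^u,\zeta^v,\zeta^0$ are independent centered Gaussians, and the first two are standard. Include the $\zeta^0$'s in the random seed, stack the $\zeta^u$'s, and set
\[
S_u:=D^\top u+\Theta\zeta^u ,
\]
where $\Theta$ is diagonal with entries $c_\beta\tau_\alpha$ for units and $c_\beta\tau_\gamma$ for dates. Write each coordinate of $\zeta^u$ as a normalized sum of $\min(N,T)$ independent standard normals. Append these to $\varepsilon^u$ as new innovations, and append zero columns to $L_u$.

In both versions, $S_u=A_u\varepsilon^u$ for an $\F$-measurable matrix $A_u$, and $\varepsilon^u$ has length of order $NT$. Let $H_u$ be the orthogonal projection on the row space of $A_u$, and put
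\[
\mu^u:=L_uH_u\varepsilon^u,\qquad \xi^u:=u-\mu^u=L_u(I-H_u)\varepsilon^u .
\]
This agrees with \eqref{eq:mu} in the baseline version. Given $\F$, the covariance matrices of $u$, $\xi^u$ and $\mu^u$ are at most $MI$, and the last has rank at most $K(N+T)$. Thus
\begin{equation}\label{eq:musize}
\|\mu^u\|^2=O_P(N+T),\qquad[\mu^u]_\F\lesssim\sqrt{N+T},\qquad[u]_\F+[\xi^u]_\F\lesssim\sqrt{NT}.
\end{equation}

Define the same objects for $v$, and define $d^u,d^v,\rho$ by \eqref{eq:d}. Let $\G$ be generated by $\F$, $S_u$, $S_v$ and the seed. Average-based partitions, $\mu^u$ and $\mu^v$ are $\G$-measurable. Given $\F$, the vectors $\varepsilon^u$ and $\varepsilon^v$ and the seed are independent. Hence $\varepsilon^u$ and $\varepsilon^v$ remain independent given $\G$, and the law of $\varepsilon^u$ given $\G$ is its law given $\F$ and $H_u\varepsilon^u$.

\subsection{Proof of Theorems~\ref{th.main} and \ref{th.exp}}\label{sub.main}

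Let $\widetilde v:=\W(f+v)$, so that $\widehat\beta-\beta=\widehat\Sigma^{-1}(NT)^{-1}\sum\widehat u_{it}\widetilde v_{it}$. By Lemma~\ref{lm.approx}(i) and \eqref{eq:musize},
\[
\rho/\sqrt{NT}=O_P(\Ea\Eg+1/N+1/T)=o_P(1)
\]
under the assumptions of either theorem. Lemma~\ref{lm.exp}(ii) then gives $\|\widehat u-u\|^2=o_P(NT)$, so $\widehat\Sigma\overset p\to\Sigma_U$. Since $\|\sum d^u_{it}d^v_{it}\|\le\rho\sqrt{NT}$, Lemmas~\ref{lm.exp}(i) and \ref{lm.clt} give the expansion in Theorem~\ref{th.exp}, for both versions, and the stated rate.

Under the assumptions of Theorem~\ref{th.main}, Lemmas~\ref{lm.approx}(i) and \ref{lm.mu} give $\rho=o_P(1)$. The limit distribution follows from Lemma~\ref{lm.clt}.

For the variance estimator, let $s_\I:=\sum_\I u_{it}v_{it}$ and $\widetilde s_\I:=\sum_\I\widehat u_{it}\widetilde v_{it}$. Lemma~\ref{lm.exp}(iii) gives $\sum_\I\|\widetilde s_\I-s_\I\|^2=o_P(NT)$. Next,
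\[
\max_\I\sum_\I\|\widehat u_{it}\|^2\le2\|\widehat u-u\|^2+2\max_\I|\I|^{1/2}\Big(\sum_{i,t}\|u_{it}\|^4\Big)^{1/2}=o_P(NT).
\]
Therefore
\[
\sum_\I\|\widehat s_\I-\widetilde s_\I\|^2\le\|\widehat\beta-\beta\|^2\,\|\widehat u\|^2\max_\I\sum_\I\|\widehat u_{it}\|^2=o_P(NT).
\]
Lemma~\ref{lm.clt} and the Cauchy--Schwarz inequality now give $\widehat\Omega\overset p\to\Omega$.

\subsection{Auxiliary lemmas}\label{sub.aux}

\begin{Lemma}\label{lm.second}
Under Assumptions~\ref{as.err} and \ref{as.rates}(i), $\E[\xi^u\xi^{u\top}|\G]=\Lambda_u+\Delta_u$, where $0\preceq\Lambda_u\preceq MI$ and $\|\Delta_u\|_F=o_P(\sqrt{NT})$. The same holds for $v$.
\end{Lemma}
\begin{Proof}
Take $\Lambda_u:=L_u(I-H_u)L_u^\top$. We check the conditions of Lemma~\ref{lm.key} given $\F$, with a larger constant in place of $M$. Let $L_{u,j}$ be column $j$ of $L_u$.

In the baseline version, let $J$ contain all coordinates. By \eqref{eq:D},
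\[
(H_u)_{jj}=L_{u,j}^\top D_0(D_0^\top\Gamma_uD_0)^{-1}D_0^\top L_{u,j}\le M\|D^\top L_{u,j}\|^2\lesssim1/\min(N,T).
\]

In the perturbed version, let $J$ contain the appended Gaussian coordinates. We have $A_uA_u^\top=D^\top\Gamma_uD+\Theta^2$, so
\[
c_\beta^2I\preceq\Theta^2\preceq A_uA_u^\top\preceq(1+2M/c_\beta^2)\Theta^2 .
\]
It follows that $(H_u)_{jj}\le\|D^\top L_{u,j}\|^2/c_\beta^2$ for $j\notin J$, and $(H_u)_{jj}\le1/\min(N,T)$ for $j\in J$. For $x=A_u^\top y$, we also get $\sum_{j\in J}x_j^2=y^\top\Theta^2y\gtrsim\|x\|^2$.

Thus Lemma~\ref{lm.key} applies with $n\asymp NT$ and $\theta^2\asymp\log(NT)/\min(N,T)$. Assumption~\ref{as.rates}(i) says that $n\theta^{2(m-2)}\to0$. Hence $\E\|\Delta_u\|_F=o(\sqrt{NT})$.
\end{Proof}

\begin{Lemma}\label{lm.exp}
Under Assumptions~\ref{as.het} and \ref{as.err}--\ref{as.rule}, for any deterministic partition $\mathcal B$ of the cells,
\begin{enumerate}[(i)]
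\item $(NT)^{-1/2}\sum_{i,t}(\widehat u_{it}\widetilde v_{it}-u_{it}v_{it}-d^u_{it}d^v_{it})=o_P(1)(1+\rho)$;
\item $\|\widehat u-u-d^u\|^2=o_P(NT)$;
\item $(NT)^{-1}\sum_{\I\in\mathcal B}\|\widetilde s_\I-s_\I\|^2\le o_P(1)+O_P(1)(\rho+\rho^2)$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
The maximum of a fixed number of $o_P(1)$ or $O_P(1)$ factors has the same order. By Assumption~\ref{as.rule}, we may therefore take the partitions to be $\G$-measurable. We treat one coordinate of $u_{it}$ at a time. We have
\begin{equation}\label{eq:dec}
\widehat u=\xi^u-\Pi\xi^u+d^u,\qquad\widetilde v=\xi^v-\Pi\xi^v+d^v .
\end{equation}
Lemma~\ref{lm.second} gives
\begin{equation}\label{eq:br}
[\xi^u]_\G=O_P(\sqrt{NT}),\qquad
[\Pi\xi^u]_\G\le M\sqrt{\operatorname{rank}\Pi}+\|\Delta_u\|_F=o_P(\sqrt{NT}),
\end{equation}
while $[d^u]_\G=\|d^u\|^2\le\rho\sqrt{NT}$. The same bounds hold for $v$. Conditional moment bounds are turned into bounds in probability by the conditional Markov inequality.

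Entrywise, $uv-\xi^u\xi^v=\mu^uv+\xi^u\mu^v$. By \eqref{eq:musize} and Lemma~\ref{lm.bil} with $\mathcal H=\F$,
\begin{equation}\label{eq:oracle}
\sum_{\I\in\mathcal B}\Big(\sum_\I(u_{it}v_{it}-\xi^u_{it}\xi^v_{it})\Big)^2=o_P(NT).
\end{equation}
This includes the partition with a single block.

(i) Since $\Pi d^u=\Pi d^v=0$,
\[
\langle\widehat u,\widetilde v\rangle=\langle\xi^u,\xi^v\rangle+\langle d^u,d^v\rangle-\langle\Pi\xi^u,\xi^v\rangle+\langle d^u,\xi^v\rangle+\langle\xi^u,d^v\rangle .
\]
The third term is $o_P(\sqrt{NT})$ by \eqref{eq:br} and Lemma~\ref{lm.bil} with $\mathcal H=\G$. For the fourth,
\[
\E[\langle d^u,\xi^v\rangle^2|\G]\le\|d^u\|^2(M+\|\Delta_v\|_F)\le o_P(1)\,NT\rho .
\]
The fifth is symmetric. Conclude with \eqref{eq:oracle} and $\sqrt\rho\le1+\rho$.

(ii) We have $\widehat u-u-d^u=-\mu^u-\Pi\xi^u$, and $\E[\|\Pi\xi^u\|^2|\G]\le\sqrt{NT}\,[\Pi\xi^u]_\G$. Use \eqref{eq:musize} and \eqref{eq:br}.

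(iii) By \eqref{eq:dec}, $\widehat u\widetilde v-\xi^u\xi^v$ is a sum of eight entrywise products of arrays that are independent given $\G$. Apply Lemma~\ref{lm.bil} to each. The three products without $d^u$ or $d^v$ contribute $o_P(NT)$. The four with exactly one of them contribute $O_P(1)NT\rho$. The product $d^ud^v$ contributes at most $NT\rho^2$. Combine with \eqref{eq:oracle}.
\end{Proof}

\begin{Lemma}\label{lm.mu}
Under the assumptions of Theorem~\ref{th.main}, $\|\W\mu^u\|^2+\|\W\mu^v\|^2=o_P(\sqrt{NT})$.
\end{Lemma}
\begin{Proof}
It suffices to treat $u$. In case (b),
\[
\E[\|\mu^u\|^2|\F]=\tr\{\Gamma_uD(A_uA_u^\top)^{-1}D^\top\Gamma_u\}\le2M^2\tr\Theta^{-2}\lesssim N/\tau_\alpha^2+T/\tau_\gamma^2 .
\]

In case (a), $\mu^u=\Gamma_u\pi$, where $\pi:=D_0(D_0^\top\Gamma_uD_0)^{-1}D_0^\top u$ is additive and $\Var(\pi|\F)\preceq MI$. Write $\pi_{it}=\lambda_i+\nu_t$ with $\sum_t\nu_t=0$. The two components are orthogonal projections of $\pi$ of ranks at most $KN$ and $KT$. Hence
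\begin{equation}\label{eq:lam}
T\|\lambda\|^2=O_P(N),\qquad N\|\nu\|^2=O_P(T).
\end{equation}
By the definitions in Assumption~\ref{as.cov}, $\mu^u_{it}=(R_t^\gamma\lambda)_i+(R_i^\alpha\nu)_t$. The operator $\W$ annihilates arrays whose entries, for each unit, are constant within date clusters. So the squared norm of the image of the first term is at most
\[
\|\lambda\|^2\sum_t\Big\|R_t^\gamma-\avg_{s\sim t}\mathcal R^\gamma(\gamma_s)\Big\|_{\rm op}^2
\le O_P(N)\big\{o_P(\sqrt{T/N})+4M^2\Eg\big\},
\]
where we used \eqref{eq:pair}. Assumption~\ref{as.approx} implies $N\Eg=o_P(\sqrt{NT})$. The second term is symmetric.
\end{Proof}

\begin{Lemma}\label{lm.clt}
Under Assumption~\ref{as.err}, $(NT)^{-1/2}\sum u_{it}v_{it}\overset d\to\mathcal N(0,\Omega)$. Under the conditions on $\mathcal B$ in Theorem~\ref{th.main}, also $(NT)^{-1}\sum_\I s_\I s_\I^\top\overset p\to\Omega$.
\end{Lemma}
\begin{Proof}
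Fix $c\in\R^K\setminus\{0\}$. We can write $\sum c^\top u_{it}v_{it}=w^\top\varepsilon^v$, where $w=A\varepsilon^u$ and $A$ is $\F$-measurable with $\|A\|_{\rm op}\lesssim1$. By \eqref{eq:mom}, $\sum_jw_j^4=O_P(NT)$ and $\Var(\|w\|^2|\F)\lesssim NT$. Hence $\|w\|^2/(NT)\overset p\to c^\top\Omega c$. Lyapunov's theorem, applied given $\F$ and $\varepsilon^u$, proves the first claim.

For the second, the conditional mean of $(NT)^{-1}\sum_\I s_\I s_\I^\top$ converges to $\Omega$ by block independence. Applying \eqref{eq:mom} first to $v$ and then to $u$ gives $\E[\|s_\I\|^4|\F]\lesssim|\I|^2$. The conditional variance of each entry is therefore $O(\max_\I|\I|/(NT))=o(1)$.
\end{Proof}

\subsection{Technical lemmas}\label{sub.tech}

\begin{Lemma}\label{lm.bil}
Let $X$ and $Y$ be square-integrable random vectors that are independent given $\mathcal H$. For any deterministic partition $\mathcal B$ of their coordinates,
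\[
\E\Big[\sum_{\I\in\mathcal B}\Big(\sum_{j\in\I}X_jY_j\Big)^2\Big|\mathcal H\Big]\le[X]_{\mathcal H}[Y]_{\mathcal H}.
\]
\end{Lemma}
\begin{Proof}
The left side equals $\sum_\I\sum_{j,k\in\I}\E[X_jX_k|\mathcal H]\,\E[Y_jY_k|\mathcal H]$. Apply the Cauchy--Schwarz inequality.
\end{Proof}

In the next two lemmas, $m\in(4,8]$ and $m':=\min\{1,(m-4)/2\}$.

\begin{Lemma}\label{lm.stein}
Let $\theta>0$ be small enough. Let $X$ have dimension at most $M$ and satisfy $\E\|X\|^m\lesssim1$. Suppose that its moments of orders one and two, and three if $m>6$, are within $O(\theta^3)$ of those of $\mathcal N(0,I)$. Let $F$ be smooth. Suppose that every partial derivative of $F$ of order $a\in\{0,1,2,3\}$ at $x'$ is at most $\theta^a\Psi(x)$ in absolute value whenever $\|x-x'\|\le2/\theta$. With $\psi^2:=\E\Psi(X)^2$, for all coordinates $j,k$,
\begin{gather}
|\E[X_jF(X)-\partial_jF(X)]|\lesssim\theta^{(m-2)/2}\psi,\label{eq:s1}\\
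\big|\E[(X_jX_k-\mathbf 1\{j=k\})F(X)-X_j\partial_kF(X)-X_k\partial_jF(X)+\partial_j\partial_kF(X)]\big|\lesssim\theta^{m'}\psi.\label{eq:s2}
\end{gather}
\end{Lemma}
\begin{Proof}
Let $U:=\{x:\|x\|\le1/\theta\}$. For $0\le a\le4$,
\begin{equation}\label{eq:tail}
\E[\|X\|^a\mathbf 1\{X\notin U\}]\lesssim\theta^{m-a}.
\end{equation}
Since $\Pr(X\in U)\ge1/2$ and $\Pr(\Psi(X)>2\psi)\le1/4$, some $x_0\in U$ has $\Psi(x_0)\le2\psi$. Hence the derivatives of order $a\le3$ are bounded by $2\theta^a\psi$ throughout $U$.

Let $r=1$ if $m\le6$, and $r=2$ otherwise. Then $(m-2)/2\le r+1\le3$. Let $F_r$ be the Taylor polynomial of $F$ of degree $r$ at zero, and let $R:=F-F_r$. The polynomial $x_jF_r-\partial_jF_r$ has degree at most $r+1$, coefficients $O(\psi)$, and mean zero under $\mathcal N(0,I)$. Its mean under the law of $X$ is thus $O(\theta^3\psi)$. For the remainder,
\[
|x_jR(x)-\partial_jR(x)|\lesssim
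\begin{cases}\theta^{r+1}\psi\,(\|x\|^{r+2}+\|x\|^r),&x\in U,\\
\|x\|\Psi(x)+\theta^2\psi\|x\|^3,&x\notin U.\end{cases}
\]
By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the mean of this bound is $O((\theta^{r+1}+\theta^{(m-2)/2}+\theta^{m-1})\psi)$. This proves \eqref{eq:s1}.

In \eqref{eq:s2}, the three terms with derivatives have means $O(\theta\psi)$. Replacing $F(X)$ by $F(X)-F(0)$ in the first term changes its mean by $O(\theta^3\psi)$. Finally, $|F(x)-F(0)|$ is $O(\theta\psi\|x\|)$ on $U$ and at most $\Psi(x)+2\psi$ outside $U$. These two regions contribute $O(\theta\psi)$ and $O(\theta^{(m-4)/2}\psi)$.
\end{Proof}

\begin{Lemma}\label{lm.key}
Let $\varepsilon\in\R^n$, $n\ge3$, consist of independent innovations as in Assumption~\ref{as.err}(ii). Let $H\ne0$ be a deterministic orthogonal projection with $\max_jH_{jj}\le\ell$. Let $J$ be the set of coordinates of a family of innovations that satisfy the density condition in Assumption~\ref{as.err}(iv). Suppose that $\sum_{j\in J}x_j^2\ge\|x\|^2/M$ for all $x$ in the range of $H$. Put $\xi:=(I-H)\varepsilon$ and $\theta:=\sqrt{\ell\log n}$. If $\theta$ is small enough, then
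\[
\E\big\|\E[\xi\xi^\top|H\varepsilon]-(I-H)\big\|_F\lesssim n\theta^{m-2}+\sqrt n\,\theta^{m'} .
\]
The threshold for $\theta$ and the hidden constant depend only on $m$ and $M$.
\end{Lemma}
\begin{Proof}
Since $\tr H\ge1$, we have $\theta\ge n^{-1/2}$. So $n$ is large, and errors of order $n^{-20}$ are absorbed by the claimed bound. Write $H=OO^\top$, where $O$ has orthonormal columns and rows $\omega_j^\top$. Then $\|\omega_j\|^2\le\ell$. Conditioning on $H\varepsilon$ is the same as conditioning on $S:=\sum_j\omega_j\varepsilon_j$. Let $\nabla_j:=\omega_j^\top\nabla$, and let $[j]$ be the set of coordinates of the innovation that contains $j$.

\paragraph{Step 1 (Duality).} The left side is the supremum of
\begin{equation}\label{eq:dual}
\E[\varepsilon^\top\Phi(S)\varepsilon-\tr\Phi(S)]
\end{equation}
over measurable maps $\Phi$ into the set of matrices with $\Phi=(I-H)\Phi(I-H)$ and $\|\Phi\|_F\le1$. This set is compact, convex, and contains zero. By approximation in $L^2$ of the law of $S$, we may take $\Phi$ smooth and compactly supported.

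For every $s$, $\sum_k\Phi_{jk}(s)\omega_k=0$ and $\sum_j\Phi_{jk}(s)\omega_j=0$. Taking divergences gives $\sum_k\nabla_k\Phi_{jk}=0$ and $\sum_j\nabla_j\Phi_{jk}=0$. Hence the integrand in \eqref{eq:dual} equals $\sum_{j,k}\Xi_{jk}$ identically, where
\[
\Xi_{jk}:=\big\{(\varepsilon_j\varepsilon_k-\mathbf 1\{j=k\})\Phi_{jk}-\varepsilon_j\nabla_k\Phi_{jk}-\varepsilon_k\nabla_j\Phi_{jk}+\nabla_j\nabla_k\Phi_{jk}\big\}(S).
\]

\paragraph{Step 2 (Extracting a Gaussian component).} Put $\eta:=1/M$, $\sigma:=\eta/(20\sqrt{\log n})$ and $p:=\eta^{M+1}/2$. Consider an innovation in $J$. The center of its cube is bounded, because the cube has probability bounded below and the innovation has identity covariance.

Let $\mathsf Q$ be the uniform law on the concentric cube of side $\eta$, convolved with $\mathcal N(0,\sigma^2I)$. Its density is at most $\eta^{-M}$, and its mass outside the original cube is at most $2Mn^{-50}$. Let $\mathsf Q^\circ$ be $\mathsf Q$ conditioned on that cube. The law of the innovation dominates $p\mathsf Q^\circ$, so it equals $p\mathsf Q^\circ+(1-p)\mathsf Q'$ for some law $\mathsf Q'$. Replace it by $p\mathsf Q+(1-p)\mathsf Q'$.

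The new innovation has a bounded $m$-th moment, and it can be coupled with the old one so that they differ with probability $O(n^{-50})$. By H\"older's inequality, moments up to order three change by $O(n^{-12})=O(\theta^3)$. The integrand in \eqref{eq:dual} is at most $\|\varepsilon\|^2+\sqrt n$ in absolute value. So making all the replacements changes \eqref{eq:dual} by $O(n^{-20})$.

We may therefore work with the new innovations, which have the form
\[
\varepsilon_j=W_j+\sigma I_jZ_j .
\]
Here $Z\sim\mathcal N(0,I_n)$ is independent of all the $W_j$ and $I_j$. The indicator $I_j$ is common to the coordinates of an innovation. It is Bernoulli$(p)$ for $j\in J$ and zero otherwise. Variables attached to different innovations are independent.

\paragraph{Step 3 (Smoothing).} Let $V:=\sum_jI_j\omega_j\omega_j^\top$ and $c_0:=p/(8M)$. The condition on $J$ gives $\E V\succeq8c_0I$. Let $V_{jk}$ be the same sum without the coordinates in $[j]\cup[k]$. Define the events
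\[
\mathcal A:=\{V\succeq2c_0I\},\qquad\mathcal A_{jk}:=\{V_{jk}\succeq2c_0I\}\subset\mathcal A .
\]
For small $\theta$, $2M\ell\le c_0$. Then $V_{jk}\succeq c_0I$ on $\mathcal A$, and $\lambda_{\min}(V)\le3c_0$ outside $\mathcal A_{jk}$.

We use the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp}: if $V$ is a sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$, and $\lambda_0:=\lambda_{\min}(\E V)$, then $\Pr(\lambda_{\min}(V)\le\lambda_0/2)\le q\exp(-\lambda_0/(8R))$. With $R=M\ell$ and small $\theta$, it gives
\[
\Pr(\mathcal A^c)\le\Pr(\mathcal A_{jk}^c)\le n\exp(-c_0/(M\ell))\le n^{-50}.
\]

We also need a Gaussian estimate. Let $Y$ be Gaussian with any mean and with covariance at least $c_0\sigma^2I$. Let $\phi$ be smooth and compactly supported. For $a\le6$ and $\|w\|\lesssim\sqrt\ell/\theta$,
\begin{equation}\label{eq:gauss}
|\E[\nabla_{j_1}\cdots\nabla_{j_a}\phi(Y+w)]|\lesssim\theta^a\,(\E\phi(Y)^2)^{1/2}.
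\end{equation}
To see this, standardize $Y$ to a standard normal $Y_0$. The vectors $\omega_j$ and $w$ become $\widetilde\omega_j$ and $\widetilde w$, with $\|\widetilde\omega_j\|\lesssim\theta$ and $\|\widetilde w\|\lesssim1$. We have $\E\phi(Y+w)=\E[\phi(Y)\exp(\widetilde w^\top Y_0-\|\widetilde w\|^2/2)]$. Differentiate the exponential with respect to $\widetilde w$ in the directions $\widetilde\omega_{j_1},\dots,\widetilde\omega_{j_a}$. The result involves at most seven directions of $Y_0$ and has $L^2$-norm $O(\theta^a)$. The Cauchy--Schwarz inequality gives \eqref{eq:gauss}.

Inserting $\mathbf 1_{\mathcal A}$ in \eqref{eq:dual} changes it by $O(n^{-20})$. Now condition on all the $W$'s and $I$'s, and on the $Z_l$ with $l\in[j]\cup[k]$. Then $S$ is Gaussian with covariance $\sigma^2V_{jk}$. By \eqref{eq:gauss} and $|\Phi_{jk}|\le1$,
\[
|\E[\mathbf 1_{\mathcal A\setminus\mathcal A_{jk}}\Xi_{jk}]|\lesssim\E[\mathbf 1_{\mathcal A_{jk}^c}(1+\varepsilon_j^2+\varepsilon_k^2)]\lesssim n^{-50},
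\]
since $\mathcal A_{jk}$ is independent of $(\varepsilon_j,\varepsilon_k)$. It remains to bound $\sum_{j,k}\E[\mathbf 1_{\mathcal A_{jk}}\Xi_{jk}]$.

\paragraph{Step 4 (Applying Lemma~\ref{lm.stein}).} Let $\psi_{jk}^2:=\E\Phi_{jk}(S)^2$, so that $\sum_{j,k}\psi_{jk}^2\le1$. Suppose first that $[j]\ne[k]$. Let $S(x,y)$ be $S$ with $\varepsilon_{[j]}$ and $\varepsilon_{[k]}$ set to $x$ and $y$. Define
\[
F(x,y):=\E[\mathbf 1_{\mathcal A_{jk}}\Phi_{jk}(S(x,y))],\qquad\Psi(x,y)^2:=\E[\Phi_{jk}(S(x,y))^2].
\]
Apply \eqref{eq:gauss} given the $W$'s and $I$'s. It shows that a derivative of $F$ at $(x',y')$, of order $a\le3$ in $x$ and $b\le3$ in $y$, is $O(\theta^{a+b}\Psi(x,y))$ whenever $\|x-x'\|,\|y-y'\|\le2/\theta$. Let
\[
F_1(x):=\E[\varepsilon_kF(x,\varepsilon_{[k]})-\partial_{y_k}F(x,\varepsilon_{[k]})].
\]
Apply \eqref{eq:s1} in the variable $y$ to each $x$-derivative of $F$. The derivatives of $F_1$ of order $a\le3$ at $x'$ are then
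\[
O\big(\theta^a\,\theta^{(m-2)/2}\,\{\E\Psi(x,\varepsilon_{[k]})^2\}^{1/2}\big)\qquad\text{whenever }\|x-x'\|\le2/\theta .
\]
By independence and a second application of \eqref{eq:s1},
\[
|\E[\mathbf 1_{\mathcal A_{jk}}\Xi_{jk}]|=|\E[\varepsilon_jF_1(\varepsilon_{[j]})-\partial_{x_j}F_1(\varepsilon_{[j]})]|\lesssim\theta^{m-2}\psi_{jk}.
\]
If $[j]=[k]$, define $F$ and $\Psi$ in the same way with one argument. Then \eqref{eq:s2} gives the bound $O(\theta^{m'}\psi_{jk})$. There are at most $n^2$ pairs of the first kind and $Mn$ of the second. Summing with the Cauchy--Schwarz inequality completes the proof.
\end{Proof}

\section{Proofs of Lemma~\ref{lm.dd} and Corollary~\ref{cor}}\label{app.dd}

\paragraph{Lemma~\ref{lm.dd}(i).} We treat units; dates are symmetric. We first show that
\begin{equation}\label{eq:split}
Q_g(G+1)\le\Big(1-\frac1{2(K+1)G(1+\log N)}\Big)Q_g(G).
\end{equation}
In an optimal partition with $G$ clusters, some cluster and some coordinate have a within sum of squares of at least $NQ_g(G)/((K+1)G)$. Let $(x_j)$ be the corresponding centered values. Let $\varrho$ be the maximum of $(\sum_{j\in A}x_j)^2/|A|$ over nonempty subsets $A$ of the cluster. The $k$-th largest positive value is at most the mean of the $k$ largest, hence at most $\sqrt{\varrho/k}$. The negative values obey the same bound in absolute value. So $\sum x_j^2\le2\varrho(1+\log N)$. Splitting off a maximizing subset lowers the objective by at least $\varrho/N$, which proves \eqref{eq:split}.

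Next, $NT^2\widehat V_g=\|s+A\varepsilon\|^2$, where $\varepsilon$ stacks the innovations, $s$ and $A$ are $\F$-measurable, $\|s\|^2\lesssim NT$, and $\|A\|_{\rm op}\lesssim1$. Its conditional mean lies between $N(T-1)/M$ and $O(NT)$. Its conditional variance is $O(NT)$ by \eqref{eq:mom}. Thus $V_0:=\E[\widehat V_g|\F]\asymp1/T$. For fixed $R>0$ and $\delta:=R/\sqrt{NT}$,
\[
\Pr(|\widehat V_g/V_0-1|>\delta)\lesssim R^{-2}.
\]

Let $G_-$ and $G_+$ be the numbers chosen by the capped rule with thresholds $(1+\delta)V_0$ and $(1-\delta)V_0$. Outside the event above, $G_-\le\min(\widehat G,\bar G)\le G_+$. If $G_-<G_+$, then $Q_g(G_-)\le(1+\delta)V_0$ and $Q_g(G_+-1)>(1-\delta)V_0$. Iterating \eqref{eq:split} gives, for large $N$ and $T$,
\[
G_+-G_-\lesssim1+\delta\bar G\log N\le1+R .
\]
The k-means partitions with $\min(G_-+j,\bar G)$ clusters, for $0\le j\lesssim1+R$, are therefore a fixed number of candidates. They depend only on $(a_i)_i$ and $V_0$. Taking $R$ large verifies Assumption~\ref{as.rule}.

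\paragraph{Lemma~\ref{lm.dd}(ii).} Write $a_i=\varphi_T(\alpha_i)+e_i/\sqrt T$, where $\varphi_T(\alpha_i)=\E[a_i|\F]$. The map $\varphi_T$ has a bounded Lipschitz constant, and $\E\|e_i\|^4\lesssim1$ by \eqref{eq:mom}. Fix $\epsilon>0$, and take as centers the points $\varphi_T(\alpha')+e'/\sqrt T$. Here $\alpha'$ ranges over an $(\epsilon/\sqrt T)$-net of the support, and $e'$ ranges over an $\epsilon$-net, containing zero, of the ball of radius $1/\epsilon$. There are at most $A_\epsilon T^{K_\alpha/2}$ centers, for a constant $A_\epsilon$, and the expected objective is $O(\epsilon^2/T)$. Since $T\widehat V_g$ is bounded away from zero with probability tending to one, Markov's inequality gives $\Pr(\widehat G>A_\epsilon T^{K_\alpha/2})\lesssim\epsilon^2+o(1)$.

\paragraph{Corollary~\ref{cor}.} Assumption~\ref{as.rule} is immediate for deterministic numbers of clusters, and follows from Lemma~\ref{lm.dd}(i) for the capped rule. In both cases, the unit objective is at most $Q_g(\bar G)+\widehat V_g$. Lemma~\ref{lm.approx}(ii) gives $\Ea+1/T=O_P(r_\alpha/T+B_\alpha(\bar G))$. The same argument applies to dates.

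\section{Proof of Theorem~\ref{th.fail}}

Assumptions~\ref{as.het}--\ref{as.err} and \ref{as.rates}(i) hold with $r_\alpha=r_\gamma=1$, $m=6$, $\Sigma_U=1$ and $\Omega=5/4$. By Lemma~\ref{lm.dd}(ii), we may use the capped rule, so Theorem~\ref{th.exp} applies. Since $\W h=\W f=0$ and $T\le N$, it gives
\begin{equation}\label{eq:start}
\widehat\beta-\beta=\frac1{NT}\sum_{i,t}u_{it}v_{it}+\frac{\langle\W\mu^u,\W\mu^v\rangle}{NT}+o_P(1/T).
\end{equation}

Write $P:=P_\alpha$, $s_t:=(-1)^t$, $p_i:=\sqrt T\bar u_{i\cdot}$ and $q_i:=\sqrt T\bar v_{i\cdot}$. Products of vectors are entrywise. Put
\[
w:=(3p+q)/\sqrt{10},\qquad w':=(p-3q)/\sqrt{10}.
\]
Because $\sum_ts_t=0$, all the $w_i$ and $w_i'$ are independent standard normals, independent of $\F$. Since $y=3u+v$,
\[
a_i=\big(\alpha_i+\bar\gamma+p_i/\sqrt T,\ \sqrt{10/T}\,w_i\big)^\top .
\]
A direct calculation shows that $\E[\widehat V_g|\F]$ depends only on $\gamma$, that $\E[\widehat V_c|\F]$ depends only on $\alpha$, and that $T\widehat V_g\overset p\to11+1/12$.

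\paragraph{Step 1.} We show that
\begin{equation}\label{eq:three}
\|(I-P)\chi\|^2=o_P(N),\qquad\|Pw'\|^2=o_P(N),\qquad\|P_\gamma s\|^2=o_P(T).
\end{equation}

Lemma~\ref{lm.approx}(ii) gives $\Ea=O_P(1/T)$. Compare $\chi_i$ with the sign of $(P\alpha)_i$ minus the sample median, which is constant within clusters. They differ only if $\alpha_i$ is within $\epsilon$ of the median or $|\alpha_i-(P\alpha)_i|\ge\epsilon$. The fraction of such units is at most $2\epsilon+o_P(1)$ for every $\epsilon>0$. This proves the first claim.

It suffices to prove the other two for each candidate partition of Appendix~\ref{app.dd}. A unit candidate is a function of $(a,\gamma)$. Given $(a,\gamma)$, one knows $w_i$ and $\alpha_i+w_i'/\sqrt{10T}$. The $w_i'$ are then independent standard normals truncated to intervals, so their conditional variances are at most one. The endpoints of each interval tend to $\pm\infty$ in probability. The conditional means, whose fourth moments are bounded, thus tend to zero in $L^2$. They are identically distributed, so $\E\|Pw'\|^2\le o(N)+\bar G=o(N)$.

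Because $\sum_i\chi_i=0$, the $b_t$ are i.i.d.\ with a density given $\alpha$. Distinct partitions give distinct quadratic objectives, so the k-means minimizers are almost surely unique. A date candidate is therefore equivariant under permutations of the dates. It follows that $\E P_\gamma=c_1I+c_2\mathbf 1\mathbf 1^\top$, with $c_1(T-1)\le\bar C$. As $s^\top\mathbf 1=0$, we get $\E\|P_\gamma s\|^2=c_1T\le2\bar C=o(T)$.

\paragraph{Step 2.} We show that
\begin{equation}\label{eq:bias}
\langle\W\mu^u,\W\mu^v\rangle=-\tfrac3{40}\|Pw\|^2+o_P(N).
\end{equation}
In the notation of the proof of Lemma~\ref{lm.mu}, $\mu^u_{it}=(1+\frac12\chi_is_t)(\lambda_i+\nu_t)$. By \eqref{eq:mu}, $\mu^u$ and $u$ have the same unit averages. Hence
\[
\frac{p_i}{\sqrt T}=\lambda_i+\frac{\chi_i}{2T}\sum_ts_t\nu_t .
\]
Here $T^{-1}\sum_ts_t\nu_t=(NT)^{-1}\sum_{i,t}s_t\pi_{it}=O_P((NT)^{-1/2})$, since $\Var(\pi|\F)\preceq MI$. So $\|\sqrt T\lambda-p\|=O_P(1)$. Using \eqref{eq:lam} and \eqref{eq:three},
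\[
\W\mu^u=\tfrac12(I-P)\big\{(\chi\lambda)s^\top+\chi(s\nu)^\top\big\}(I-P_\gamma)=\frac1{2\sqrt T}(I-P)(\chi p)s^\top+o_P(\sqrt N)
\]
in norm. The same holds for $v$, with $q$ in place of $p$. As $\langle\chi p,\chi q\rangle=\langle p,q\rangle=o_P(N)$,
\[
\langle\W\mu^u,\W\mu^v\rangle=-\tfrac14\langle P(\chi p),P(\chi q)\rangle+o_P(N).
\]

Let $\chi':=(I-P)\chi$, whose entries are at most $2$ in absolute value. Then $P(\chi p)-\chi Pp=P(\chi'p)-\chi'Pp$. Since $P$ is a contraction in $\ell^2$ and $\ell^4$, this vector has norm at most $2\|\chi'\|_4\|p\|_4=o_P(\sqrt N)$. The same holds for $q$, so the last inner product is $\langle Pp,Pq\rangle+o_P(N)$. Substituting $p=(3w+w')/\sqrt{10}$ and $q=(w-3w')/\sqrt{10}$, and using \eqref{eq:three}, gives \eqref{eq:bias}.

\paragraph{Step 3.} We bound $\|Pw\|^2$ from below. The variables $X_i:=\alpha_i+p_i/\sqrt T$ are i.i.d.\ with density at most one. With probability tending to one, they all lie in $[-T^{-1/4},1+T^{-1/4}]$.

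Round $X_i$ to a grid of spacing $9/\sqrt T$, and round $w_i$ to $\pm\sqrt{2/\pi}$ according to its sign. Since $\sqrt TX_i$ modulo $9$ is asymptotically uniform, $T$ times the resulting mean squared error in $a_i$ converges in probability to
\[
81/12+10(1-2/\pi)<10.4 .
\]
This is below the limit of $T\widehat V_g$. Hence $\widehat G\le(2/9+o(1))\sqrt T$ with probability tending to one.

Fix $\epsilon>0$, and divide the line into bins of width $\epsilon/\sqrt T$. By Chernoff's bound and a union bound, with probability tending to one, every bin contains at most $(1+\epsilon)N\epsilon/\sqrt T$ of the $X_i$. Spreading each point uniformly over its bin gives a density bounded by $1+\epsilon$, and moves each point by at most $\epsilon/\sqrt T$. Under such a density, the distance to any $G$ centers is at most $r$ with probability at most $2G(1+\epsilon)r$. Its mean square is therefore at least $1/(12G^2(1+\epsilon)^2)$. By the triangle inequality, and since $\epsilon$ is arbitrary,
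\[
\frac TN\|(I-P)X\|^2\ge\frac1{12(2/9)^2}-o_P(1)=\frac{27}{16}-o_P(1).
\]
The inequality $Q_g(\widehat G)\le\widehat V_g$ now yields
\[
\frac{10}N\|(I-P)w\|^2\le11+\frac1{12}-\frac{27}{16}+o_P(1)=\frac{451}{48}+o_P(1).
\]
Since $451/48<9.4$ and $\|w\|^2/N\overset p\to1$, we have $\|Pw\|^2\ge0.06N$ with probability tending to one.

Finally, $0.06\times3/40>1/250$, so \eqref{eq:start} and \eqref{eq:bias} give the stated representation. The remaining claims follow because $(NT)^{-1/2}\sum u_{it}v_{it}\overset d\to\mathcal N(0,5/4)$ and $N\ge T$.

\section{Proof of Theorem~\ref{th.cf}}

Fix a fold, and restrict all arrays and transformations to it. Let $\G$ be generated by $\F$ and the data outside the fold. The clusters of the fold are $\G$-measurable. Given $\G$, the arrays $u$ and $v$ are independent, and their second-moment matrices have bounded operator norm.

Thus the conclusion of Lemma~\ref{lm.second} holds with $\xi^u=u$, $\xi^v=v$, $\mu^u=0$, $\mu^v=0$ and $\Delta_u=\Delta_v=0$. The proofs of Lemma~\ref{lm.exp}(i) and (ii) then apply unchanged. Lemma~\ref{lm.approx}(i) gives $\rho\lesssim\sqrt{NT}\Ea^d\Eg^d=o_P(1)$. Summing over the four folds,
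\[
\sqrt{NT}(\widehat\beta^{\rm CF}-\beta)=(\Sigma_U+o_P(1))^{-1}\Big(\frac1{\sqrt{NT}}\sum_{i,t}u_{it}v_{it}+o_P(1)\Big).
\]
Given $\F$, the products $u_{it}v_{it}$ are independent and centered, with bounded moments of order $2+\delta$. Lyapunov's theorem and Assumption~\ref{as.err}(iii) complete the proof.

\end{document}
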